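\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{parskip,lmodern,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,booktabs,tabularx}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\wh}{\widehat}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Short Proof of Margin-Adaptive Regret\\ in Adversarial MDPs with Stochastic Hard Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
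We consider episodic constrained Markov decision processes in which losses are adversarial and stochastic cost constraints must hold in each episode. \citet{zuo2026} prove that their algorithm MA-OPS is safe and has regret $\tO(\sqrt T/\rho+1/(d\rho))$, where $d$ is the margin of a known baseline and $\rho$ is the unknown Slater margin. We give a short, self-contained proof of this theorem, for the same algorithm and with the same dependence on every parameter, logarithms included. The proof follows one quantity, the excess mass of the upper occupancy bound, which we control by a one-step recursion. It needs no second-order occupancy expansion, no variance term for mirror descent, and no analysis of waiting times.
\end{abstract}

\section{Introduction}
A learning agent often has to respect limits on cost or risk while it is still exploring. Constrained Markov decision processes (CMDPs) express such limits as thresholds on expected cumulative costs \citep{altman1999}. The constraints are called \emph{hard} when, with high probability, they must hold in all episodes. To meet them from the start, the learner mixes its own policies with a known baseline of margin $d$. Some other policy may have a much larger margin $\rho$.

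\citet{zuo2026} show that a poor baseline costs only an additive term in the regret. Their algorithm, \emph{Margin-Adaptive Optimistic Policy Search} (MA-OPS), safely finds a baseline of margin at least $\rho/2$ and hands it to the S-OPS algorithm of \citet{stradi2025}. Their proof analyzes the two phases by separate methods and uses fifteen lemmas. This suggests the following question.
\begin{quote}\centering
\emph{Can one elementary estimate account for both phases of MA-OPS, with no loss in the regret bound?}
\end{quote}
We show that it can. The upper occupancy bound $u$ of a policy dominates all of its plausible occupancy measures, and each of these has mass $L$, the episode length. All of them therefore lie at the same $\ell_1$ distance $\norm u_1-L$ from $u$. This \emph{excess mass} controls the bias of the loss estimates, the use of the baseline, and the duration of the search.

\subsection{Original Contribution}
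We reprove the main result of \citet[Theorem~2]{zuo2026}, which is Theorem~\ref{thm:main} below. Three steps are new, and Table~\ref{tab} lists what they replace.
\begin{itemize}
\item \textbf{One recursion for the excess mass.} We sum over target states before unrolling the dynamics. A single backward recursion then gives every occupancy estimate that the proof needs (Lemma~\ref{lem:mass}).
\item \textbf{Mirror descent without a variance term.} We keep the exact change of the relative entropy. This reduces the regret to the excess mass and the baseline probabilities, without a lower bound on the exploration probability (Lemma~\ref{lem:omd}).
\item \textbf{A direct count of search episodes.} Both phases obey the same budget on confidence widths (Lemma~\ref{lem:budget}). Each search episode spends $\Omega(d)$ of a budget of size $\tO(1/\rho)$ (Theorem~\ref{thm:search}).
\end{itemize}

\begin{table}[t]
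\caption{The two proofs of Theorem~\ref{thm:main}. Numbers in the middle column refer to \citet{zuo2026}.}\label{tab}
\centering\small
\begin{tabularx}{\textwidth}{lXX}
\toprule
\textbf{Step}&\textbf{Original proof}&\textbf{This paper}\\
\midrule
Occupancy errors&A simulation bound, and a double expansion over pairs of layers (Lemmas B.3, C.2)&One recursion\\
Sums of widths&Five sums, each with a concentration bound (Lemmas C.2, C.3, 5.1)&One lemma for both phases\\
Regret of S-OPS&Five-term decomposition with a variance term (Appendix C.4)&One telescoping sum\\
Search length&Random time change and geometric waiting times (Lemmas D.1, D.5, 5.2)&One inequality per episode\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Related Work}
The theorem and MA-OPS are due to \citet{zuo2026}, and theirs is the only earlier proof that we know. We keep their safety argument, their margin gap, their union bound for the confidence sets, and their way of joining the phases. We also keep their weighting of errors by execution probabilities, which they credit to \citet{bollini2026}. These steps are all proved here. Charging baseline episodes to confidence widths appears earlier in \citet{liu2021}, for stochastic losses.

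Upper occupancy bounds come from \citet{jin2020}, who compute them by backward dynamic programming and analyze them by a second-order expansion. \citet{stradi2025} and \citet{zuo2026} both adapt that expansion. We replace it with a version of the $(1+1/L)$ recursion of \citet{azar2017}, using weights proportional to the layer sizes. The clipping of widths is borrowed from \citet{simchowitz2019}. Our bound on the comparator's estimated loss is the usual implicit-exploration argument \citep{kocak2014,neu2015}. For MDPs without constraints, \citet{li2026} and \citet{zhang2026} recently obtained the minimax rate. Their algorithms are different, and their results do not cover MA-OPS.

\section{Preliminaries}\label{sec:setting}
The state space $X$ is finite and consists of layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$. The action set $A$ is finite, and an unknown kernel $P$ leads from each layer to the next. Vectors are indexed by the pairs $(x,a)$ with $x\ne x_L$, and operations on them are coordinatewise. We write $[n]=\{1,\dots,n\}$ and $[z]_+=\max\{z,0\}$. The symbol $\cO$ hides only universal constants, and $\tO$ also hides logarithms.

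The occupancy measure $q^{P',\pi}(x,a,x')$ is the probability that policy $\pi$ traverses $(x,a,x')$ under kernel $P'$. Its marginals are written $q(x,a)$ and $q(x)$. Norms and inner products use $q(x,a)$, so $\norm q_1=L$. The Markov policy induced by $q$ is $\pi^q(a\mid x)=q(x,a)/q(x)$, taken uniform where $q(x)=0$. A \emph{mixture} draws a Markov policy once and follows it for the whole episode, so its occupancy measure is the corresponding average.

In episode $t\in[T]$, an adversary who knows the past picks a loss vector $\ell_t$ with entries in $[0,1]$, and the learner picks a mixture $\pi_t$. There are $m$ cost vectors with entries in $[0,1]$ and unknown means $G=[g_1,\dots,g_m]$. They are drawn afresh from a fixed joint law, independently of the past, of $\ell_t$, and of the episode's policy draw and trajectory. The learner sees its trajectory and the losses and costs along it. Let $I_t$ be the indicator vector of the visited pairs, and let $\E_t$ condition on the past and on $\ell_t$. Then $\E_tI_t=q_t:=q^{P,\pi_t}$.

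\subsection{Online CMDPs with Hard Constraints}
Fix thresholds $\alpha\in[0,L]^m$. An occupancy measure $q$ under $P$ is \emph{feasible} if $G^\top q\le\alpha$. The learner must keep every $q_t$ feasible, and its regret is
\[
R_T=\max_{q\text{ feasible}}\ \sum_{t=1}^T\ell_t^\top(q_t-q).
\]
\begin{assumption}[Strictly feasible baseline]\label{ass}
A Markov policy $\pi^\diamond$ and a vector $\beta\in[0,L]^m$ with $G^\top q^{P,\pi^\diamond}\le\beta<\alpha$ are given.
\end{assumption}
The \emph{baseline margin} is $d=\min_i(\alpha_i-\beta_i)$. The \emph{Slater margin} is $\rho=\max_\pi\min_i(\alpha_i-g_i^\top q^{P,\pi})$. We use $0<d\le\rho\le L<|X|$ throughout.

\subsection{Confidence Sets and Mixing}
Each phase of MA-OPS has its own confidence parameter $\delta$ and its own list of \emph{recorded} trajectories, initially empty. When $n$ trajectories are recorded, put
\begin{equation}\label{eq:iota}
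\iota=\log\frac{m|X|^2|A|(n+2)^3}{\delta}\ \text{ in the search},\qquad
\iota=\log\frac{8m|X|^2|A|T}{\delta}\ \text{ in S-OPS}.
\end{equation}
In both cases, $\iota\ge\log(4/\delta)>1$ and $\iota\ge\sum_{r\le n}1/r$. Let $N(x,a)$ count the recorded visits. Let $\wh g_i$ and $\wh P$ be the empirical costs and transitions, equal to zero at unvisited pairs. Their confidence radii are
\[
\xi=\min\Biggl\{1,\sqrt{\frac{4\iota}{\max\{1,N\}}}\Biggr\},\qquad
\epsilon=\min\Biggl\{1,\ 2\sqrt{\frac{\wh P\iota}{\max\{1,N-1\}}}+\frac{14\iota}{3\max\{1,N-1\}}\Biggr\}.
\]
The set $\cP$ contains the layered kernels $P'$ with $|P'-\wh P|\le\epsilon$. The estimates are \emph{valid} if $P\in\cP$ and $|\wh g_i-g_i|\le\xi$ for all $i$. We write $\cE$ for the event that they are valid throughout the phase. A subscript $t$ on an estimate denotes its value at the \emph{start} of episode $t$.

Let $\Delta(\cP)$ be the set of occupancy measures under kernels in $\cP$. As in \citet{jin2020}, it is the polytope given by the flow constraints and $|q(x,a,x')-\wh P(x'\mid x,a)q(x,a)|\le\epsilon(x,a,x')q(x,a)$. Each of its elements $q$ equals $q^{P',\pi^q}$ for some $P'\in\cP$. The \emph{upper occupancy bound} of $\pi$ is
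\[
u^\pi(x,a)=\max_{P'\in\cP}q^{P',\pi}(x,a).
\]
Both phases compute a candidate policy $\wh\pi_t$ with cost bounds $w_t\in[0,L]^m$. The mixture $\pi_t$ draws $\pi^\diamond$ with probability
\begin{equation}\label{eq:mix}
\lambda_t=\max_{i:\,w_{t,i}>\alpha_i}\frac{w_{t,i}-\alpha_i}{w_{t,i}-\beta_i}\qquad(\max\varnothing=0),
\end{equation}
and draws $\wh\pi_t$ otherwise.

\section{Simplifying the Analysis of S-OPS}
This section bounds the regret of the second phase. Two of its lemmas will also handle the first.

\subsection{Safe Optimistic Policy Search (S-OPS)}
S-OPS \citep{stradi2025} records every trajectory. It starts from $\wh q_1(x,a,x')=1/(|X_k||A||X_{k+1}|)$ for $x\in X_k$. In episode $t$, it plays the mixture \eqref{eq:mix} with
\[
\wh\pi_t=\pi^{\wh q_t},\qquad w_{t,i}=\min\{L,(\wh g_{t,i}+\xi_t)^\top u_t^{\wh\pi_t}\}.
\]
Following \citet{zuo2026}, we set both the learning rate and the implicit-exploration parameter to $\gamma=\sqrt{L\iota/(T|X||A|)}$. With $u_t=u_t^{\pi_t}$, the update is
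\[
\wh\ell_t=\frac{\ell_tI_t}{u_t+\gamma},\qquad
\widetilde q_{t+1}(x,a,x')=\wh q_t(x,a,x')e^{-\gamma\wh\ell_t(x,a)},\qquad
\wh q_{t+1}=\operatorname*{arg\,min}_{q\in\cC_{t+1}}D(q\|\widetilde q_{t+1}).
\]
Here $D(q\|y)=\sum_{x,a,x'}(q\log(q/y)-q+y)$ and
\[
\cC_t=\{q\in\Delta(\cP_t):(\wh g_{t,i}-\xi_t)^\top q\le\alpha_i\text{ for all }i\}.
\]
Note that $\wh q_1\in\cC_1$. If a projection has no finite minimum, S-OPS takes any $\wh q_{t+1}\in\Delta(\cP_{t+1})$ and sets $\lambda_{t+1}=1$.

\subsection{Regret Guarantee}
\begin{theorem}[{S-OPS; \citealp[Theorem~1]{zuo2026}}]\label{thm:sops}
Under Assumption~\ref{ass}, for any $\delta\in(0,1)$, with probability at least $1-\delta$, S-OPS keeps every $q_t$ feasible and has
\[
R_T=\cO\Biggl(\frac{L^2|X|\sqrt{|A|T\iota}}{d}+\frac{L|X|^3|A|\iota^2}{d}\Biggr).
\]
\end{theorem}

\subsection{Proof Sketch}
We measure the uncertainty at $(x,a)\in X_k\times A$ by the \emph{width}
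\[
b(x,a)=L\sqrt{|X_{k+1}|}\,\xi(x,a)+|X|^2\xi(x,a)^2 .
\]
The expected width along a trajectory bounds the excess mass, and hence the gap between pessimistic and optimistic costs.

\begin{lemma}[Excess mass]\label{lem:mass}
Let the estimates be valid and let $\pi$ be a Markov policy. For all $P'\in\cP$ and $i\in[m]$,
\begin{align}
\norm{u^\pi}_1-L&\le300\,b^\top q^{P,\pi},\label{eq:mass}\\
(\wh g_i+\xi)^\top u^\pi-(\wh g_i-\xi)^\top q^{P',\pi}&\le1000\,b^\top q^{P,\pi}.\label{eq:gap}
\end{align}
\end{lemma}

Widths shrink with each recorded visit, so a phase can collect only a limited amount of width above any fixed level. Let $\zeta_t\in\{0,1\}$ indicate that episode $t$ is recorded.

\begin{lemma}[Width budget]\label{lem:budget}
Fix $\kappa>0$. In either phase, with probability at least $1-\delta/4$,
\[
\sum_t\E_t\bigl[\zeta_t(b_t^\top I_t-\kappa)\bigr]\le\frac{16L^2|X|^2|A|\iota}{\kappa}+20|X|^3|A|\iota^2,
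\]
where $t$ runs over the episodes of the phase and $\iota$ takes its final value.
\end{lemma}

The last lemma isolates the online learning argument. No margin appears in it.

\begin{lemma}[Regret from excess mass]\label{lem:omd}
On $\cE$, every projection of S-OPS has a finite minimum. On $\cE$ and outside an event of probability at most $\delta/4$,
\[
R_T\le\sum_{t=1}^T\bigl(\norm{u_t}_1-L+L\lambda_t\bigr)+5\sqrt{L|X||A|T\iota}.
\]
\end{lemma}

By Lemma~\ref{lem:mass} and the mixing rule, each summand is $\cO((L/d)\,b_t^\top q_t)$. Lemma~\ref{lem:budget} bounds the sum, and Theorem~\ref{thm:sops} follows. Appendices~\ref{app:conf} and~\ref{app:sops} contain the complete proofs.

\section{MA-OPS: Searching for a Better Baseline}
Algorithm~\ref{alg} is MA-OPS \citep[Algorithm~1]{zuo2026}, indexed here by episodes. It maintains an upper estimate $\overline\rho_t$ of $\rho$ and a lower estimate $\underline\rho_t$ of the candidate's margin. The original pseudocode starts from the uniform policy and recomputes lines 2--4 only after a recorded episode. This is one way of breaking ties in line 2, and our proof allows any. With no data, lines 2--4 give $\overline\rho_t=L$ and $w_{t,i}=L$, which are the original initial values.

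\begin{algorithm}[ht]
\caption{MA-OPS (each phase uses confidence parameter $\delta/2$)}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State $\overline\rho_t\gets\max_{q\in\Delta(\cP_t)}\min\{L,\min_i[\alpha_i-(\wh g_{t,i}-\xi_t)^\top q]\}$, attained at $\wh q_t$; set $\wh\pi_t\gets\pi^{\wh q_t}$
\State $w_{t,i}\gets\min\{L,\max_{P'\in\cP_t}(\wh g_{t,i}+\xi_t)^\top q^{P',\wh\pi_t}\}$ for $i\in[m]$
\State $\underline\rho_t\gets\min_i(\alpha_i-w_{t,i})$
\State \textbf{if} $2d\ge\overline\rho_t$ \textbf{then} end the search with output $(\pi^\diamond,\beta)$
\State \textbf{if} $2\underline\rho_t\ge\overline\rho_t$ \textbf{then} end the search with output $(\wh\pi_t,w_t)$
\State Play the mixture \eqref{eq:mix}, and record the trajectory exactly when $\wh\pi_t$ is drawn
\EndFor
\State If episodes remain, run S-OPS afresh on them, with the output as its baseline
\end{algorithmic}
\end{algorithm}

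\section{Theoretical Guarantees}
Put $\Lambda=\log\frac{m|X|^2|A|}{\rho\delta}$. It does not depend on $T$, and it is at least $\log\frac{m|X||A|}{\delta}\ge\log2$.

\subsection{Main Result}
\begin{theorem}[{MA-OPS; \citealp[Theorem~2]{zuo2026}}]\label{thm:main}
Under Assumption~\ref{ass}, for any $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies $G^\top q_t\le\alpha$ for all $t\in[T]$ and
\[
R_T=\cO\Biggl(\frac{L^2|X|}{\rho}\sqrt{|A|T\log\frac{m|X||A|T}{\delta}}+\frac{L^2|X|^3|A|}{d\rho}\,\Lambda^2\Biggr).
\]
\end{theorem}
This implies the explicit bound in Appendix~E of \citet{zuo2026}, up to a universal constant. In particular, the additive term is free of $T$.

\subsection{Proof Analysis}
Given Theorem~\ref{thm:sops}, it remains to bound the number $\tau\le T$ of episodes played in the search.

\begin{theorem}[Baseline search]\label{thm:search}
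Under Assumption~\ref{ass}, run the search with confidence parameter $\delta\in(0,1)$. With probability at least $1-\delta$, all of $q_1,\dots,q_\tau$ are feasible, any output satisfies Assumption~\ref{ass} with margin at least $\rho/2$, and $\tau=\cO(L|X|^3|A|\Lambda^2/(d\rho))$.
\end{theorem}

While the search continues, the margin gap $\Delta_t=\overline\rho_t-\underline\rho_t$ satisfies
\begin{equation}\label{eq:progress}
\Delta_t\ge\rho/2\qquad\text{and}\qquad(1-\lambda_t)\Delta_t\ge d.
\end{equation}
The second inequality says that a candidate is played rarely only if it is proportionally uncertain. The first lets us use Lemma~\ref{lem:budget} with $\kappa$ of order $\rho$, which gives $\sum_t(1-\lambda_t)\Delta_t=\tO(L|X|^3|A|/\rho)$. Dividing by $d$ bounds $\tau$, and the search adds at most $L\tau$ to the regret. Appendices~\ref{app:search} and~\ref{app:main} contain the complete proofs.

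\begin{remark}
The auxiliary Theorem~3 of \citet{zuo2026} bounds $\tau$ more sharply, with $L^2|X|^2$ in place of $L|X|^3$. Their main theorem does not need this, because its additive term already matches $L$ times our bound. We do not reprove that refinement or their separate lower bound.
\end{remark}

\appendix
\numberwithin{equation}{section}

\section{Confidence Bounds and Excess Mass}\label{app:conf}

\subsection{Standard Facts}
Let $Z_1,\dots,Z_T$ be bounded, with $Z_t$ determined by the end of episode $t$. Since $y\le e^{y-1}$, the variable $\exp\sum_t(Z_t-\E_t[e^{Z_t}-1])$ has mean at most one. By Markov's inequality, with probability at least $1-\delta'$,
\begin{equation}\label{eq:exp}
\sum_tZ_t\le\sum_t\E_t[e^{Z_t}-1]+\log(1/\delta').
\end{equation}
The past determines whether episode $t$ belongs to the search. We can thus apply \eqref{eq:exp} to the search by setting $Z_t=0$ for $t>\tau$.

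\begin{lemma}[Validity]\label{lem:valid}
In either phase, $\cE$ has probability at least $1-\delta/4$.
\end{lemma}
\begin{proof}
Whether an episode is recorded and reaches $(x,a)$ does not depend on its costs or next state at $(x,a)$. The samples recorded at a pair can therefore be taken as an initial segment of an i.i.d.\ sequence. Fix a count $r\ge1$ and a value $\iota\ge1$. By Hoeffding's inequality, a given cost estimate exceeds its radius with probability at most $2e^{-\iota}$. For the mean $\wh p$ of $r\ge2$ independent Bernoulli$(p)$ variables, Theorem~4 of \citet{maurer2009}, applied to both tails, gives
\[
|\wh p-p|\le\sqrt{\frac{2\wh p(1-\wh p)(\iota+\log2)}{r-1}}+\frac{7(\iota+\log2)}{3(r-1)}
\]
with probability at least $1-2e^{-\iota}$. This implies $|\wh p-p|\le\epsilon$. For counts $0$ and $1$, all radii equal one.

There are at most $m|X|^2|A|$ estimated entries. In S-OPS, a union bound over entries and counts gives failure probability at most $2m|X|^2|A|Te^{-\iota}=\delta/4$. In the search, count $r$ occurs only when $n\ge r$, and the radii grow with $\iota$. It suffices to use \eqref{eq:iota} with $n=r$, and the union bound gives $2\delta\sum_{r\ge1}(r+2)^{-3}\le\delta/4$.
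\end{proof}

\begin{lemma}[Mixing]\label{lem:mix}
Let $\lambda_t$ be given by \eqref{eq:mix}. If the estimates are valid, then $G^\top q^{P,\wh\pi_t}\le w_t$ and $q_t$ is feasible. If $s\ge0$ and $w_{t,i}\le\alpha_i+s$ for all $i$, then $d\lambda_t\le(1-\lambda_t)s$.
\end{lemma}
\begin{proof}
The number $\lambda_t$ is the least $\lambda\in[0,1]$ with $\lambda\beta+(1-\lambda)w_t\le\alpha$. In both phases, validity and the definition of $w_t$ give $G^\top q^{P,\wh\pi_t}\le w_t$. Hence $G^\top q_t\le\lambda_t\beta+(1-\lambda_t)w_t\le\alpha$. For the last claim, $\beta_i\le\alpha_i-d$ shows that $\lambda=s/(d+s)$ is admissible, so $\lambda_t\le s/(d+s)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mass}}
Put $q=q^{P,\pi}$ and $\theta_k=|X_{k+1}|/|X|$, so that $\sum_{k<L}\theta_k\le1$.

\paragraph{A common bound on the kernels}
We claim that every $P'\in\cP$ satisfies, on consecutive layers,
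\[
P'\le\overline P:=(\sqrt P+6\xi)^2 .
\]
Fix an entry. The claim is trivial if $\xi=1$. Otherwise $N\ge5$, so $\iota/(N-1)\le5\xi^2/16$ and $2\epsilon\le3\xi(\xi+\wh P^{1/2})$. For $s=|\sqrt{P'}-\wh P^{1/2}|$,
\[
s(s+\wh P^{1/2})\le2s(\sqrt{P'}+\wh P^{1/2})=2|P'-\wh P|\le3\xi(\xi+\wh P^{1/2}),
\]
which forces $s\le3\xi$. The same holds for $P$, and the claim follows.

\paragraph{The recursion}
Let $h_y(x)$ be the maximum over $P'\in\cP$ of the probability that $\pi$, started at $x$, visits $y$. In particular, $h_x(x)=1$. For $x\in X_k$, define
\[
f(x)=\sum_{y\ne x_L}h_y(x)-(L-k).
\]
Under any single kernel, the visit probabilities sum to $L-k$. Thus $0\le f\le|X|$. Also $f(x_L)=0$, and $f(x_0)=\norm{u^\pi}_1-L$ because $u^\pi(y,a)=\pi(a\mid y)h_y(x_0)$.

Write $(Kf)(x,a)=\sum_{x'\in X_{k+1}}K(x'\mid x,a)f(x')$. For $k<L$ and $y\ne x$, conditioning on the first step gives $h_y(x)\le\sum_a\pi(a\mid x)(\overline Ph_y)(x,a)$. Summing over $y$ yields
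\[
f(x)\le\sum_a\pi(a\mid x)\bigl[\overline Pf+(L-k-1)(\overline P\mathbf 1-1)\bigr](x,a).
\]
By Cauchy--Schwarz, $0\le\overline P\mathbf 1-1\le12\sqrt{|X_{k+1}|}\,\xi+36|X|\xi^2$, so the second term in the bracket is at most $36b$. For the first term, the AM--GM inequality gives $\overline P\le(1+\theta_k)P+72\xi^2/\theta_k$. Since $\sum_{x'\in X_{k+1}}f(x')\le\theta_k|X|^2$, we get $\overline Pf\le(1+\theta_k)Pf+72b$. Therefore
\[
f(x)\le\sum_a\pi(a\mid x)\bigl[108\,b+(1+\theta_k)Pf\bigr](x,a).
\]
Unrolling from $x_0$ gives $f(x_0)\le108\prod_k(1+\theta_k)\,b^\top q\le108e\,b^\top q$. This proves \eqref{eq:mass}.

\paragraph{The cost gap}
Let $q'=q^{P',\pi}$. Both $u^\pi-q'$ and $u^\pi-q$ are nonnegative and have mass $\norm{u^\pi}_1-L$. The left side of \eqref{eq:gap} equals
\[
(\wh g_i-\xi)^\top(u^\pi-q')+2\xi^\top(u^\pi-q)+2\xi^\top q\le3(\norm{u^\pi}_1-L)+2\xi^\top q.
\]
Now \eqref{eq:mass} and $\xi\le b$ give \eqref{eq:gap}.\qed

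\subsection{Proof of Lemma~\ref{lem:budget}}
Let $(x_k,a_k)_{k<L}$ be the trajectory of episode $t$, and set
\[
S_t=\zeta_t\sum_{k<L}[b_t(x_k,a_k)-\kappa\theta_k]_+ .
\]
Then $S_t\ge\zeta_t(b_t^\top I_t-\kappa)$ and $0\le S_t\le2|X|^3$. At the $r$-th recorded visit to a pair in layer $k$, we have $\xi_t^2\le8\iota/r$. That visit adds at most
\[
\Bigl[L\sqrt{8\iota|X_{k+1}|/r}-\kappa\theta_k\Bigr]_++\frac{8|X|^2\iota}{r}
\]
to $\sum_tS_t$. For $c,h>0$, we have $\sum_{r\ge1}[c/\sqrt r-h]_+\le\int_0^\infty[c/\sqrt z-h]_+\,dz=c^2/h$. Summing over visits and pairs gives
\[
\sum_tS_t\le|X||A|\Bigl(\frac{8L^2|X|\iota}{\kappa}+8|X|^2\iota^2\Bigr).
\]
Apply \eqref{eq:exp} to $Z_t=-S_t/(2|X|^3)$ and use $e^{-z}-1\le-z/2$ on $[0,1]$. With probability at least $1-\delta/4$, this gives $\sum_t\E_tS_t\le2\sum_tS_t+4|X|^3\log(4/\delta)$, and the lemma follows.\qed

\section{Analysis of S-OPS}\label{app:sops}

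\subsection{Proof of Lemma~\ref{lem:omd}}
We have $\wh q_t=q^{P',\wh\pi_t}$ for some $P'\in\cP_t$, so $(1-\lambda_t)\wh q_t\le q^{P',\pi_t}\le u_t$. Hence, whether or not $\cE$ holds,
\[
c_t:=\frac{(1-\lambda_t)\wh q_t}{u_t+2\gamma}\ \text{ has entries in }[0,1],\qquad Y_t:=(c_t\ell_t)^\top I_t\in[0,L].
\]
We compare $Y_t$ with the loss of the learner and with that of a feasible $q$.

\paragraph{The learner's loss}
On $\cE$ we have $\ell_tq_t\le u_t+2\gamma$, and so
\begin{equation}\label{eq:learner}
\ell_t^\top q_t-\E_tY_t=(1-c_t)^\top(\ell_tq_t)\le(1-c_t)^\top(u_t+2\gamma)\le\norm{u_t}_1-(1-\lambda_t)L+2\gamma|X||A|.
\end{equation}

\paragraph{The comparator's loss}
On $\cE$, every feasible $q$ lies in every $\cC_t$. Initially, $D(q\|\wh q_1)\le L\log(|X|^2|A|)\le L\iota$. Suppose that $D(q\|\wh q_t)<\infty$, and put $y=\widetilde q_{t+1}$. Then $D(q\|y)<\infty$, so the projection $r=\wh q_{t+1}$ exists by compactness and has finite value. The right derivative of $s\mapsto D((1-s)r+sq\|y)$ at zero is $D(q\|y)-D(q\|r)-D(r\|y)$, read as $-\infty$ if $D(q\|r)=\infty$. It is nonnegative by minimality. Thus
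\[
D(q\|\wh q_{t+1})\le D(q\|\widetilde q_{t+1})=D(q\|\wh q_t)+\gamma\wh\ell_t^\top q-\wh q_t^\top(1-e^{-\gamma\wh\ell_t}).
\]
By induction, all projections have a finite minimum. From $1-e^{-z}\ge z/(1+z)$ for $z\ge0$, we get $1-e^{-\gamma\wh\ell_t}\ge\gamma\ell_tI_t/(u_t+2\gamma)$. The subtracted term is therefore at least $\gamma Y_t$, and telescoping gives
\begin{equation}\label{eq:comparator}
\sum_tY_t\le\sum_t\wh\ell_t^\top q+L\iota/\gamma .
\end{equation}

\paragraph{Concentration}
By the Azuma--Hoeffding inequality, $\sum_t\E_tY_t\le\sum_tY_t+L\sqrt{T\iota}$, except with probability $e^{-\iota}$. Next, apply \eqref{eq:exp} to $Z_t=\gamma\wh\ell_t(x,a)$ for each pair, with $\delta'=e^{-\iota}$. On $\cE$, the bound $e^z-1\le z/(1-z)$ for $z<1$ gives
\[
\E_t[e^{Z_t}-1]=q_t\bigl(e^{\gamma\ell_t/(u_t+\gamma)}-1\bigr)\le q_t\,\frac{\gamma\ell_t}{u_t}\le\gamma\ell_t
\]
at $(x,a)$ if $q_t(x,a)>0$. Otherwise the left side is zero. So $\sum_t\wh\ell_t\le\sum_t\ell_t+\iota/\gamma$ in each coordinate, and $\sum_t\wh\ell_t^\top q\le\sum_t\ell_t^\top q+L\iota/\gamma$ for all feasible $q$ at once. The total failure probability is at most $(1+|X||A|)e^{-\iota}\le\delta/4$.

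Combining these two bounds with \eqref{eq:learner} and \eqref{eq:comparator} gives
\[
R_T\le\sum_t\bigl(\norm{u_t}_1-L+L\lambda_t\bigr)+2\gamma|X||A|T+\frac{2L\iota}{\gamma}+L\sqrt{T\iota}.
\]
By the choice of $\gamma$, the last three terms sum to at most $5\sqrt{L|X||A|T\iota}$.\qed

\subsection{Proof of Theorem~\ref{thm:sops}}
Work on the events of Lemmas~\ref{lem:valid}, \ref{lem:omd} and~\ref{lem:budget}, the last with $\kappa=L|X|\sqrt{|A|\iota/T}$. Every $q_t$ is feasible by Lemma~\ref{lem:mix}.

Since $u_t\le\lambda_tu_t^{\pi^\diamond}+(1-\lambda_t)u_t^{\wh\pi_t}$, applying \eqref{eq:mass} to both policies gives $\norm{u_t}_1-L\le300\,b_t^\top q_t$. Since $\wh q_t\in\cC_t$, \eqref{eq:gap} gives $w_{t,i}\le\alpha_i+1000\,b_t^\top q^{P,\wh\pi_t}$. By Lemma~\ref{lem:mix},
\[
d\lambda_t\le1000(1-\lambda_t)\,b_t^\top q^{P,\wh\pi_t}\le1000\,b_t^\top q_t .
\]
Each summand in Lemma~\ref{lem:omd} is thus at most $1300(L/d)\,b_t^\top q_t$. All episodes are recorded, so Lemma~\ref{lem:budget} gives $\sum_tb_t^\top q_t\le17L|X|\sqrt{|A|T\iota}+20|X|^3|A|\iota^2$. The theorem follows.\qed

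\section{Analysis of Baseline Search}\label{app:search}
\begin{proof}[Proof of Theorem~\ref{thm:search}]
Put $p_t=1-\lambda_t=\E_t\zeta_t$, let $n=\sum_{t\le\tau}\zeta_t$, and let $\iota$ take its final value. Work on $\cE$, on the event of Lemma~\ref{lem:budget} with $\kappa=\rho/4000$, and on the event
\begin{equation}\label{eq:count}
n\le2\sum_{t\le\tau}p_t+\log(4/\delta)
\end{equation}
given by \eqref{eq:exp} with $Z_t=\zeta_t$. Together they fail with probability at most $3\delta/4$.

\paragraph{Safety and output}
Lemma~\ref{lem:mix} gives feasibility and $G^\top q^{P,\wh\pi_t}\le w_t$. An occupancy measure of margin $\rho$ lies in $\Delta(\cP_t)$ and has value at least $\rho$ in line 2, so $\overline\rho_t\ge\rho$. Either stopping test therefore returns a baseline that satisfies Assumption~\ref{ass} with margin at least $\rho/2$.

\paragraph{Number of episodes}
For $t\le\tau$, both tests fail, so $\Delta_t>\overline\rho_t/2\ge\max\{d,\rho/2\}$. Moreover, $w_{t,i}\le\alpha_i-\underline\rho_t\le\alpha_i+\Delta_t-d$. Lemma~\ref{lem:mix} with $s=\Delta_t-d$ gives $p_t\Delta_t\ge d$, which proves \eqref{eq:progress}. On the other hand, \eqref{eq:gap} and line 2 give
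\[
w_{t,i}\le(\wh g_{t,i}+\xi_t)^\top u_t^{\wh\pi_t}\le\alpha_i-\overline\rho_t+1000\,b_t^\top q^{P,\wh\pi_t},
\]
so $\Delta_t\le1000\,b_t^\top q^{P,\wh\pi_t}$. Since $\kappa\le\Delta_t/2000$,
\[
\E_t[\zeta_t(b_t^\top I_t-\kappa)]=p_t(b_t^\top q^{P,\wh\pi_t}-\kappa)\ge p_t\Delta_t/2000 .
\]
Lemma~\ref{lem:budget}, \eqref{eq:progress}, and $\rho\le L<|X|$ now yield
\begin{equation}\label{eq:search}
\max\Bigl\{d\tau,\ \frac\rho2\sum_{t\le\tau}p_t\Bigr\}\le\sum_{t\le\tau}p_t\Delta_t=\cO\Bigl(\frac{L|X|^3|A|\iota^2}{\rho}\Bigr).
\end{equation}

\paragraph{The logarithm}
By \eqref{eq:count} and \eqref{eq:search}, $n+2=\cO(L|X|^3|A|\iota^2/\rho^2)$. Substituting into \eqref{eq:iota} gives $\iota\le\cO(\Lambda)+6\log\iota$, so $\iota=\cO(\Lambda)$. The bound on $\tau$ follows from \eqref{eq:search}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Apply Theorem~\ref{thm:search} with $\delta/2$. On its event, the search is safe, and its regret against any feasible $q$ is at most $L\tau=\cO(L^2|X|^3|A|\Lambda^2/(d\rho))$. This settles the case $\tau=T$.

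If $\tau<T$, condition on a history at the end of the search for which that event holds. The remaining episodes follow the model of Section~\ref{sec:setting}, with a baseline of margin at least $\rho/2$. Put $\iota'=\log(16m|X|^2|A|T/\delta)$. By Theorem~\ref{thm:sops}, with conditional probability at least $1-\delta/2$, these episodes are safe and their regret against every feasible $q$ is
\[
\cO\Biggl(\frac{L^2|X|\sqrt{|A|T\iota'}}{\rho}+\frac{L|X|^3|A|\iota'^2}{\rho}\Biggr).
\]
To remove $T$ from the second term, let $z=\max\{1,T/(|X|^4|A|)\}$. Then $\iota'\le\log z+\cO(\Lambda)$ and $\log^2z\le3\sqrt z$, so
\[
|X|^3|A|\iota'^2=\cO\bigl(|X|\sqrt{|A|T}+|X|^3|A|\Lambda^2\bigr).
\]
Adding the two phases and using $1\le L/d$ gives the stated bound, with total failure probability at most $\delta$.\qed

\end{document}
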